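\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rt}{\mathcal{R}^{\mathrm{trig}}}
\newcommand{\Rs}{\mathcal{R}^{\mathrm{sch}}}

\title{Distributed Linear Bandits with Agent-Triggered Communication:\\ What Silence Is Worth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $M$ agents that face the same linear bandit on the unit ball of $\R^d$ and may exchange messages at no more than $L$ of the $T$ time steps. Any agent may call such a round, so the absence of a call is itself informative. We show that the minimax regret is, up to universal constants,
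\[
d\sqrt{MT}\,\max\Big\{1,\ \big(M/\log(eM)\big)^{2^{-L-1}}d^{-1/4}\Big\}.
\]
In particular, a single round attains the centralized order exactly when $M=O(d\log 2d)$. The reason is that, for learning the norm of the reward vector, the silence of $M$ agents is as useful as the complete data of $\log M$ agents, and no more. For sparse reward vectors we determine the minimax regret up to a factor $\log(ed)$. Silence is then polynomially more informative, and one triggered round can replace order $\log\log M$ rounds scheduled by the server.
\end{abstract}

\section{Introduction}

Agents that learn together must decide when to pool their data. If they meet too early they have little to share, and if they meet too late they have already paid for their ignorance. For linear bandits on the unit ball, the right time is governed by one unknown number, the norm of the reward vector $\theta^*$. The PLS algorithm of Salgia and Zhao \cite{SZ} therefore opens with a norm estimation stage. The server polls all agents up to order $\log T$ times, and every poll but the last only establishes that the norm is still too small to see.

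That message could be conveyed by sending nothing. How much can the agents learn about the norm from one another's silence? How many rounds does centralized performance require once they use it? Does the sparsity exploited in \cite{SZ} change the answer? To our knowledge these questions have not been asked.

\subsection{Main Results}

We compare two classes of policies with at most $L$ rounds. In a \emph{scheduled} policy, such as PLS, the time of each round is fixed at the previous round. In a \emph{triggered} policy, any agent may call a round at any time. The second class contains every protocol whose messages are confined to $L$ time steps.

Let $\theta^*$ have at most $s$ nonzero entries, so that $s=d$ is the unrestricted problem, and let $\ell=\log(eM)$. We show that the minimax regret is the centralized rate $\sqrt{sdMT}$ multiplied by the larger of $1$ and the following overhead.
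\begin{center}
\begin{tabular}{lcc}
\toprule
 & triggered & scheduled\\
\midrule
$L$ rounds & $\big(Ms/(d\ell)\big)^{2^{-L-1}}s^{-1/4}$ & $(Ms)^{2^{-L-1}}s^{-1/4}$\\[2pt]
one round & $\big(M/(d\ell)\big)^{1/4}$ & $M^{1/4}$\\
\bottomrule
\end{tabular}
\end{center}
For $s=d$ the upper and lower bounds match up to universal constants. For $s<d$ they match up to a factor $\log(ed)$. We assume $T\ge\max\{M,sd/M\}$, and $T\ge Msd$ for the scheduled lower bound.

Thus the right to call a round divides the effective number of agents by $d\ell$. One triggered round serves about $d$ agents at every sparsity level. For $s=1$ and $M=d$, a scheduled policy needs $(1-o(1))\log_2\log M$ rounds to do as well.

The central quantity is
\begin{equation}\label{eq:G}
G=\min\{M,\ (d/s)\,\ell\},
\end{equation}
the number of agents whose data the silence of all $M$ agents can replace. The main step of the converse shows that no calling rule does better, however adaptively the agents sample.

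\subsection{Related Work}

One group of results bounds the number of rounds from above. PLS attains regret $\tilde O(d\sqrt{MT})$ with $O(\log T)$ rounds, and Sparse-PLS attains $\tilde O(\sqrt{sdMT})$ \cite{SZ}. Batched algorithms reduce the count to $O(\log\log MT)$, again with logarithmic losses in regret \cite{Amani,Ren}. Batches with one-bit feedback are studied in \cite{Lau}. Event-triggered protocols go back at least to DisLinUCB \cite{Wang}; see also \cite{He}. Their triggers monitor the design matrix, whereas ours monitors rewards.

A second group proves lower bounds. Those for batched bandits \cite{Perchet,Gao} and for collaborative learning \cite{Tao,KZ} require the length of each batch or round to be fixed when it begins. No information then passes between agents in the meantime. We know of no earlier tight trade-off between regret and rounds without this restriction. We borrow the square-root recursion for round lengths from \cite{Perchet}, the decomposition according to the first overlong batch from \cite{Gao}, and the simulation of a single agent's view from \cite{KZ}.

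On the ball, regret is quadratic in the estimation error \cite{RT,SZ}. Zhang, Hadiji and Combes \cite{ZHC} use this to obtain single-agent regret $O(d\sqrt T)$ by estimating the norm, exploring and committing. Arias-Castro \cite{AC} showed that order $d/\|\theta^*\|^2$ measurements are necessary to detect a vector, and that repeating a few random directions achieves this. Maiti, Xu and Jamieson \cite{Maiti} estimate the norm at the corresponding rate and apply it to best-arm identification. Our probes are of the type used in \cite{AC}.

Finally, the idea that silence carries information is familiar in communication complexity \cite{DFO} and in one-shot decentralized change detection \cite{HZP}.

\section{Problem Formulation}

At each step $t\le T$, agent $j\le M$ plays $a_t^j$ in the Euclidean unit ball and observes $y_t^j=\ip{\theta^*}{a_t^j}+\eta_t^j$. The noise variables are independent and standard normal. The vector $\theta^*$ satisfies $\|\theta^*\|\le1$ and $\|\theta^*\|_0\le s$, where $s$ is known. The expected regret is
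\[
R(T)=\E\sum_{j=1}^M\sum_{t=1}^T\big(\|\theta^*\|-\ip{\theta^*}{a_t^j}\big).
\]

All randomization comes from a shared seed. A \emph{round} takes place between two steps, and during it the agents and the server may exchange arbitrary messages. Round $k$ follows step $\tau_k$, where $\tau_0=0$ and $\tau_k=\infty$ if there is no such round. Between rounds, an agent acts on the seed, the joint history up to the last round, and its own later rewards.

In a triggered policy, an agent may use this information to call a round after any step. The round then occurs at once, provided that fewer than $L$ have occurred. In a scheduled policy, $\tau_k$ is a function of the seed and the joint history up to $\tau_{k-1}$. For $L\ge1$, we write $\Rt_L$ and $\Rs_L$ for the minimax values of $R(T)$ over the two classes, and we set
\[
\Phi_L(H)=\sqrt{sdMT}\,\max\big\{1,\ H^{2^{-L-1}}s^{-1/4}\big\}.
\]
The two columns of the table correspond to $\Phi_L(M/G)$ and $\Phi_L(Ms)$.

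Throughout, $T\ge M$ and $MT\ge sd$. Logarithms are natural, and $c,C$ are positive universal constants that may change between occurrences.

\section{Silent Norm Estimation}

We describe the Silent Norm Estimation (SNE) algorithm for $s=d$. Section~\ref{sec:sparse} adapts it to sparse vectors.

\subsection{The Basic Structure of SNE}

Let $r=\|\theta^*\|$ and let $\rho\ge d\sqrt{T/M}$ be the target regret per agent. If $r$ were known, the agents could explore for $\rho/r$ steps, meet once and commit. SNE therefore spends all its effort on timing.

In the \emph{listening stage} no message is sent. Each agent compares its rewards with a threshold placed near the typical maximum of $M$ noise terms. That maximum fluctuates on a scale $\sqrt\ell$ times smaller than a single term does. Whether \emph{some} agent crosses the threshold is thus a test as sharp as one based on the data of $\ell$ agents. The first crossing triggers the first round.

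In the \emph{meeting stage} the server uses pooled data to decide whether exploration has lasted long enough. If it has not, the server orders a longer epoch.

\subsection{Detailed Description of SNE}

\paragraph{Epochs and reports:} The seed provides two independent uniform unit vectors $u_1,u_2$, called probes. In an \emph{epoch of size $n$}, an agent plays each probe $n$ times. It also makes $n$ \emph{sign pulls} $\epsilon/\sqrt d$, each with a fresh uniform $\epsilon\in\{\pm1\}^d$. Its \emph{report} consists of $n$, the two sums of probe rewards, and the vector $\sum\epsilon y$ over the sign pulls. Each entry is randomly rounded to a neighbouring integer without bias.

Given reports whose sizes add up to $N$, let $\bar y_1,\bar y_2$ be the pooled probe means and let $V$ be the sum of the vectors. Define
\begin{equation}\label{eq:est}
\hat r=\sqrt d\,\big(\max\{|\bar y_1|,|\bar y_2|\}+N^{-1/2}\big),\qquad \hat\theta=\sqrt d\,V/N .
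\end{equation}
To \emph{exploit} $\hat\theta$ is to play $\hat\theta/\|\hat\theta\|$, or any action if $\hat\theta=0$.

\paragraph{Listening Stage:} Let $Q$ be the standard normal tail function, and define $z$ by $Q(z)=1/(4M)$. All agents play epochs of sizes $n=1,2,4,\dots$. After each epoch, agent $j$ uses its own probe means to compute
\begin{equation}\label{eq:alarm}
\hat r^j=\sqrt d\,\Big[\big(\max\{|\bar y^j_1|,|\bar y^j_2|\}-z/\sqrt n\big)_++(\ell n)^{-1/2}\Big].
\end{equation}
If $2n\hat r^j\ge\rho$, it calls a round at the end of the \emph{next} epoch. The first call ends the stage and cancels any pending calls. All agents then report on the epoch just completed.

\paragraph{Meeting Stage:} At round $k$, let $n_k$ be the average size of the $M$ new reports. The server computes $\hat r_k,\hat\theta_k$ from these reports by \eqref{eq:est}.
\begin{itemize}
\item If $k=L$ or $2n_k\hat r_k\ge\rho$, all agents exploit $\hat\theta_k$ until the horizon. We denote this last index by $K$.
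\item Otherwise all agents play one epoch of size $n_{k+1}=\lceil\rho/\hat r_k\rceil>2n_k$ and report on it at round $k+1$.
\end{itemize}

\paragraph{A scheduled variant:} For comparison, we replace listening by a period of independent learning, as in \cite{Wang}. Let $m^*$ be the largest power of two not exceeding $\lambda^2T/M$, with $\lambda$ as below. Agent $j$ plays epochs of sizes $1,2,4,\dots$ and evaluates \eqref{eq:est} on its own report after each. It stops at the first size $m_j$ for which $2m_j\hat r\ge\rho$ or $m_j=m^*$. It then plays one more epoch of size $m_j$ and exploits the estimate from that epoch until step $9m^*$. Round 1 follows step $9m^*$, and each agent reports on its extra epoch.

\paragraph{Setting Policy Parameters:} Let $D=d$ and $\omega=1$. We keep these as symbols because Section~\ref{sec:sparse} changes them. Let $H=M/\ell$ for SNE and $H=MD$ for the scheduled variant. Set
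\begin{equation}\label{eq:par}
\lambda=\max\big\{\sqrt\omega,\ H^{2^{-L-1}}D^{-1/4}\big\},\qquad
\rho=\lambda\sqrt{DdT/M}\ge1,\qquad \Lambda=M\rho^2/d=\lambda^2DT .
\end{equation}

\section{Performance Analysis}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:up}
Let $s=d$. For every $L\ge1$, SNE has regret at most $C\,\Phi_L(M/\ell)$, and its scheduled variant has regret at most $C\,\Phi_L(Md)$.
\end{theorem}

We may assume $r>0$. We let the algorithm run until it commits, ignoring the horizon, and then charge $T$ steps of exploitation. This can only increase the regret.

The analysis treats all the norm estimates alike. Let $\gamma>0$ be a function of the probes and $\theta^*$. An estimate from an epoch of size $n$ is a \emph{reading of $\gamma$ with weight $\kappa$} if it equals $\hat\gamma+\nu$, where
\[
\nu=\sqrt{d/(\kappa n)},\qquad \hat\gamma\ge0,\qquad |\hat\gamma-\gamma|\le Z\nu,\qquad \E[Z^4\mid\text{probes, earlier epochs}]\le C .
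\]
The weight counts how many agents' data the estimate is worth.

\begin{lemma}\label{lem:basic}
Let $\gamma=\sqrt d\max_i|\ip{u_i}{\theta^*}|$.
\begin{enumerate}
\item[(a)] $\E\gamma\le Cr$ and $\E[r/\gamma]\le C$. The estimate $\hat r_k$ is a reading of $\gamma$ with weight $M$. The same estimate computed from one report has weight $1$.
\item[(b)] In the listening stage, $\max_j\hat r^j$ is a reading, with a fixed weight $\kappa\ge M/H$, of some $\gamma'$ with $\E\gamma'\le C\omega r$ and $\E[r/\gamma']\le C$.
\item[(c)] Given all probe data, exploiting an estimate based on $N$ sign pulls costs at most $CDd/(Nr)$ per step in expectation.
\end{enumerate}
\end{lemma}

No agent knows the maximum in part (b). It nevertheless determines the time of the first round. For the scheduled variant we put $\gamma'=\gamma$.

\begin{lemma}\label{lem:first}
Each agent has expected regret at most $C\rho$ before round 1. Moreover, $1/n_1\le4\gamma'/\rho+Y/\Lambda$ for some $Y\ge0$ with $\E Y\le CH$.
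\end{lemma}

Each further round replaces $H$ by roughly its square root, which leads to the next lemma.

\begin{lemma}\label{lem:second}
Each agent has expected regret at most $C\rho$ between rounds $1$ and $K$. Moreover, $\E[1/n_K]\le C(\omega r/\rho+\lambda^2/T)$.
\end{lemma}

Every action costs at most $2r$, and $TDd/M=\rho^2/\lambda^2$. By Lemmas~\ref{lem:basic}(c) and~\ref{lem:second}, the final exploitation costs each agent at most
\begin{equation}\label{eq:commit}
CT\min\Big\{r,\ \frac{Dd}{Mr}\Big(\frac{\omega r}{\rho}+\frac{\lambda^2}{T}\Big)\Big\}
\le \frac{C\omega\rho}{\lambda^2}+C\min\Big\{rT,\ \frac{\rho^2}{rT}\Big\}\le C\rho .
\end{equation}
Hence $R(T)\le CM\rho$, which is Theorem~\ref{thm:up}. The lemmas are proved in Appendix~\ref{app:up}.

\subsection{Communication Cost}

SNE does not need long messages. In a round, an agent uploads $d+3$ integers. The server broadcasts either $\min\{n_{k+1},T\}$ or the integer vector $V$. Each of these integers has expected magnitude $O(MT)$. With a prefix code of logarithmic length, Jensen's inequality gives $O(d\log MT)$ expected bits per link and round. For bounded $L$, this is the order of the total communication of PLS.

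\begin{remark}
The upper bound uses Gaussianity only to calibrate $z$. Under arbitrary 1-sub-Gaussian noise, let one designated agent make the call using its reading of weight $1$. The same proof then gives regret $C\Phi_L(M)$, so one round still suffices for $M\le d$.
\end{remark}

\section{Lower Bound on Regret with Few Rounds}

The converse holds at every sparsity level and for messages of any length.

\begin{theorem}\label{thm:low}
For all $1\le s\le d$ and $L\ge1$, we have $\Rt_L\ge c\,\Phi_L(M/G)$. If $T\ge Msd$, then also $\Rs_L\ge c\,\Phi_L(Ms)$.
\end{theorem}

The difficulty is that an agent who hears nothing for $b$ steps has observed a function of $Mb$ rewards. Counting these rewards would treat silence as full pooling. We use instead that silence is an intersection of independent events.

By an \emph{experiment} we mean any adaptive, possibly randomized, sequence of pulls. Define a prior $\Pi_r$ as follows. Fix $s$ disjoint blocks of $q=\lfloor d/s\rfloor$ coordinates. Independently, each block is zero with probability $1/2$. Otherwise it has one nonzero entry, of size $\mu=r/\sqrt s$, with uniform position and sign. All remaining coordinates are zero.

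\begin{lemma}\label{lem:silence}
Consider at most $M$ independent experiments with at most $b$ pulls each. Let $A_j$ be an event of experiment $j$, and let $g(\theta)=\prod_j(1-P_\theta(A_j))$. Then
\[
\E_{\theta\sim\Pi_r}|g(\theta)-g(0)|\le 61\,(Gbr^2/d)^{1/4}.
\]
\end{lemma}

Consequently, a policy with small regret must hold its rounds early when $\theta^*=0$, because it cannot rule out norms at which waiting is costly. It does the same when $\theta^*$ is very small, and so it runs out of rounds before the direction of $\theta^*$ can be learned. Appendix~\ref{app:low} gives the proofs.

\begin{corollary}
Let $s=d$. One triggered round achieves regret $O(d\sqrt{MT})$ if and only if $M=O(d\log2d)$. For every sufficiently large constant $A$, the least $L$ with $\Rt_L\le Ad\sqrt{MT}$ is
\[
\log_2\Big(1+\frac{\log M}{\log 2d}\Big)+O_A(1).
\]
\end{corollary}

Both claims follow from Theorems~\ref{thm:up} and~\ref{thm:low}, since the overhead is at most $x\ge1$ exactly when $M/\ell\le(x^4d)^{2^{L-1}}$.

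\section{Leveraging Sparsity}\label{sec:sparse}

Sparsity does not help a centralized learner detect $\theta^*$ \cite{AC}. It does help silent agents. If they watch different coordinates, the evidence concentrates at a few agents, who can act on it alone.

Let $\chi=\log(ed)$. Sparse-SNE differs from SNE in two ways. First, it keeps only the $s$ entries of $\hat\theta$ that are largest in absolute value.

Second, it listens with different probes. Let $J=\min\{M,\lfloor d/s\rfloor\}$ and $w=\lceil d/J\rceil\ge s$. Pad $\theta^*$ with zeros and split the coordinates into $J$ blocks $B_i$ of size $w$. Rank each block by an independent uniform permutation, and let $\sigma(l)\in\{1,\dots,w\}$ be the rank of coordinate $l$. With independent $\zeta_{l,p}$ uniform on $[-1,1]$, put
\[
u_{i,p}=\chi^{-1/2}\sum_{l\in B_i}\frac{\zeta_{l,p}}{\sqrt{\sigma(l)}}\,e_l,\qquad p=1,2 .
\]
These vectors have norm at most one, and padded coordinates are dropped when they are played. The weights let a maximum track the Euclidean norm whatever the sizes of the nonzero entries. This idea comes from precision sampling \cite{AKO}.

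Assign $\lfloor M/J\rfloor$ agents to each block. Leftover agents idle during the added pulls and never call. In a listening epoch of size $n$, an agent of block $i$ also plays $u_{i,1}$ and $u_{i,2}$ $n$ times each. It uses these two means to compute, in place of \eqref{eq:alarm},
\[
\hat r^j=\sqrt{w\chi}\,\Big[\big(\max\{|\bar y^j_1|,|\bar y^j_2|\}-z/\sqrt n\big)_++\chi(\ell n)^{-1/2}\Big].
\]
The parameters are given by \eqref{eq:par} with $D=s\chi$, $\omega=\sqrt\chi$ and $H=4\chi^3M/G$. The scheduled variant makes only the first change and uses $D=s\chi$, $\omega=1$ and $H=MD$.

\begin{theorem}\label{thm:sparse}
For every $L\ge1$, Sparse-SNE has regret at most $C\chi\,\Phi_L(M/G)$, and its scheduled variant has regret at most $C\sqrt\chi\,\Phi_L(Ms)$.
\end{theorem}

The proof is in Appendix~\ref{app:sparse}. Together with Theorem~\ref{thm:low}, it separates the two classes by an unbounded number of rounds.

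\begin{corollary}
If $M\le d$, then $\Rt_1\le C\log(ed)\sqrt{sdMT}$ for every $s$. If $s=1$, $M=d\ge16$ and $T\ge d^2$, a scheduled policy that meets this bound needs at least $\log_2\log M-\log_2\log\log M-O(1)$ rounds.
\end{corollary}

Indeed, such a policy must satisfy $M^{2^{-L-1}}\le C\log(eM)$.

\section{Conclusion}

We determined the minimax regret of distributed linear bandits on the ball for every number of rounds, with no restriction on how the rounds are initiated. Silence replaces the data of $\log M$ agents in general, and of polynomially many agents when the reward vector is very sparse. Two matters remain open: the factor $\log(ed)$ in the sparse case, and the scheduled rate for $T<Msd$.

\appendix

\section{Analysis for SNE}\label{app:up}

We begin with two auxiliary lemmas. The first is a form of the known concentration of Gaussian maxima; see \cite{BT}. Note that $z\ge c\sqrt\ell$, because $z\ge Q^{-1}(1/4)>0$ and $z\sim\sqrt{2\log M}$.

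\begin{lemma}\label{lem:max}
If $W$ is the maximum of $m\le M$ independent standard normal variables, then $\Pr(|W-z|>x)\le5(M/m)e^{-zx/4}$ for all $x\ge0$.
\end{lemma}

\begin{proof}
The function $Q(y)e^{y^2/2}$ decreases on $[0,\infty)$ from the value $1/2$. Hence $\Pr(W>z+x)\le MQ(z)e^{-zx}\le e^{-zx}$.

For $x\le z$, the same fact gives $Q(z-x)\ge Q(z)e^{zx/2}$. Therefore
\[
\Pr(W<z-x)\le e^{-mQ(z-x)}\le\frac1{mQ(z-x)}\le\frac{4M}{m}e^{-zx/2}.
\]
For $x>z$, use $e^{z^2/2}\le2M$ and $(x-z)^2+z^2\ge zx/2$. They give
\[
\Pr(W<z-x)\le2^{-m}e^{-(x-z)^2/2}\le(2M/m)e^{-zx/4}.\qedhere
\]
\end{proof}

The second lemma replaces a union bound over epochs by a geometric sum. Write $\xi=1+Z$, so that every reading satisfies
\begin{equation}\label{eq:read}
\max\{\nu,\ \gamma-\xi\nu\}\le\hat r\le\gamma+\xi\nu .
\end{equation}

\begin{lemma}\label{lem:seq}
Let $\hat r_1,\hat r_2,\dots$ be readings of $\gamma$ with weight $\kappa$, where $\E[r/\gamma]\le C$. Suppose that the existence and size $n_k$ of each epoch are determined before it is played, and that $n_{k+1}\ge2n_k$. Then:
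\begin{enumerate}
\item[(i)] $\E\sup_k r/\hat r_k\le C$.
\item[(ii)] There is $F\ge0$ with $\E F\le C$ such that $2n_k\hat r_k\ge\rho$ implies $1/n_k\le4\gamma/\rho+Fd/(\kappa\rho^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If positive numbers $x_k$ grow, or shrink, by a factor of at least $\sqrt2$ at each step, then $\sum_k\min\{x_k,1/x_k\}\le C$.

(i) Put $x_k=\gamma/\nu_k$. By \eqref{eq:read},
\[
\sup_k\gamma/\hat r_k\le2+\sum_kx_k\1\{2\xi_k>x_k\}.
\]
By Markov's inequality, term $k$ has conditional mean at most $C\min\{x_k,1/x_k\}$. So the right side has mean at most $C$ given the probes. Multiply by $r/\gamma$ and take expectations.

(ii) Now put $x_k=\kappa\rho^2/(dn_k)$. If $2n_k\hat r_k\ge\rho$, then \eqref{eq:read} gives $\rho\le4n_k\gamma$ or $\rho\le4n_k\xi_k\nu_k$. The second alternative says that $x_k\le16\xi_k^2$. Take $F=\sum_kx_k\1\{x_k\le16\xi_k^2\}$. By the fourth moment bound, term $k$ again has conditional mean at most $C\min\{x_k,1/x_k\}$.
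\end{proof}

\subsection{Proof of Lemma~\ref{lem:basic}}

(a) We have $\E\gamma^2\le2r^2$. A coordinate $U$ of a uniform unit vector satisfies $\Pr(\sqrt d|U|\le x)\le x$. This is direct for $d\le2$, and for $d\ge3$ the density of $U$ is at most $\sqrt{d/(2\pi)}$. Thus $\Pr(\gamma\le xr)\le x^2$, and so $\E[r/\gamma]\le2$.

Each rounding error is conditionally centered and lies in an interval of length one. There are at most $N$ reports, so the error of a pooled probe mean is sub-Gaussian with variance proxy $5/(4N)$. This proves the claims about readings.

(b) Take $\gamma'=\gamma$. If $m$ agents each play $u$ for $n$ steps, their means satisfy
\[
\max_j|\bar y^j|=\max_\pm\big(\pm\ip{u}{\theta^*}+W^\pm/\sqrt n\big),
\]
where each $W^\pm$ is a maximum of $m$ independent standard normal variables. Hence
\begin{equation}\label{eq:or}
\Big|\big(\max_j|\bar y^j|-z/\sqrt n\big)_+-|\ip{u}{\theta^*}|\Big|\le\max_\pm|W^\pm-z|/\sqrt n .
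\end{equation}
Apply this to both probes with $m=M$. Lemma~\ref{lem:max} shows that $\sqrt\ell\,|W^\pm-z|$ has bounded fourth moment. So the weight is $\ell=M/H$.

(c) All epoch sizes, and the index $K$, are functions of the probe data, including its rounding. Given these data, the sign pulls remain i.i.d. For one sign pull,
\[
\sqrt d\,\epsilon_iy-\theta^*_i=\epsilon_i\Big(\sum_{l\ne i}\epsilon_l\theta^*_l+\sqrt d\,\eta\Big)
\]
is sub-Gaussian with proxy $1+d$. Including rounding, each coordinate of $\hat\theta-\theta^*$ is sub-Gaussian with proxy $3d/N$. Thus $\E\|\hat\theta-\theta^*\|^2\le3d^2/N$.

As in \cite{RT,SZ}, the action $a=\hat\theta/\|\hat\theta\|$ costs
\[
\tfrac r2\,\|a-\theta^*/r\|^2\le2\|\hat\theta-\theta^*\|^2/r .
\]
If $\hat\theta=0$, the right side equals $2r$ and bounds the cost of any action. \qed

\subsection{Proof of Lemma~\ref{lem:first}}

An epoch of size $n$ lasts at most $5n$ steps, also in Sparse-SNE.

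For the listening stage, let $m$ be the first size at which $2m\max_j\hat r^j\ge\rho$. Then $n_1=2m$, and the stage lasts at most $20m$ steps. Either $m=1$, or the preceding reading $\hat r$ satisfied $m\hat r<\rho$. Lemma~\ref{lem:seq}(i) therefore gives $\E[rm]\le1+C\rho\le C\rho$. Lemma~\ref{lem:seq}(ii) gives the bound on $1/n_1$ with $Y=HF$.

For the scheduled variant, agent $j$ explores for at most $9m_j$ steps, and $\E[rm_j]\le C\rho$ in the same way. Put $t_1=\lambda^2T/M=\Lambda/H$. Lemma~\ref{lem:seq}(ii) with $\kappa=1$, together with $m^*\ge t_1/2$, gives
\[
1/m_j\le4\gamma/\rho+(MF_j+2H)/\Lambda .
\]
By convexity, $1/n_1\le M^{-1}\sum_j1/m_j$. Since $H\ge M$, we may take $Y=2H+\sum_jF_j$. The display also gives $\E[1/m_j]\le C(r/\rho+1/t_1)$. As $t_1Dd=\rho^2$, the local exploitation costs at most
\[
Ct_1\min\Big\{r,\ \frac{Dd}{r}\Big(\frac r\rho+\frac1{t_1}\Big)\Big\}\le C\rho+C\min\Big\{rt_1,\ \frac{\rho^2}{rt_1}\Big\}\le C\rho .
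\]
\qed

\subsection{Proof of Lemma~\ref{lem:second}}

The sizes at least double, so $\sum_{k=2}^Kn_k\le2(1+\rho\sup_k1/\hat r_k)$. Lemma~\ref{lem:seq}(i) proves the first claim.

For the second claim, put
\[
v_k=\Lambda/n_k,\qquad \beta=8\Lambda(\gamma+\gamma')/\rho,\qquad \tilde v_k=v_k\1\{K\ge k,\ v_k>\beta\}.
\]
Lemma~\ref{lem:first} gives $v_1\le\beta/2+Y$, so $\tilde v_1\le2Y$. If $K>k$, then \eqref{eq:read} gives
\[
v_{k+1}\le\Lambda\hat r_k/\rho\le\beta/8+\xi_k\sqrt{v_k}.
\]
Since $v_k>v_{k+1}$, it follows that $\tilde v_{k+1}\le2\xi_k\sqrt{\tilde v_k}$. The variable $\tilde v_k$ is determined before the epochs reported at round $k$ are played. Hence $\E\tilde v_{k+1}\le C_1\sqrt{\E\tilde v_k}$ for a universal $C_1\ge1$. Iterating and using \eqref{eq:par},
\[
\E\tilde v_L\le C_1^2(\E\tilde v_1)^{2^{1-L}}\le CH^{2^{1-L}}\le C\lambda^4D .
\]
If $K<L$, Lemma~\ref{lem:seq}(ii) with $\kappa=M$ gives $v_K\le\beta+F$. If $K=L$, then $v_K\le\beta+\tilde v_L$. Therefore $\E v_K\le C(\Lambda\omega r/\rho+\lambda^4D)$. Divide by $\Lambda=\lambda^2DT$. \qed

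\section{Lower Bounds}\label{app:low}

Here $r\le1$ is the parameter of the prior. We write $\E_\Pi$ for the average over $\theta\sim\Pi_r$, and $P_\theta,\E_\theta$ for probability and expectation when $\theta^*=\theta$. The prior is symmetric and supported on $s$-sparse vectors with $\|\theta\|\le r$. Since $\E_\Pi\|\theta\|^2=r^2/2$, $q\ge d/(2s)$, and the signs are independent,
\begin{equation}\label{eq:prior}
\E_\Pi\|\theta\|\ge\frac r2,\qquad \E_\Pi\theta\theta^\top\preceq\frac{r^2}{d}I\preceq\mu^2I,\qquad \E_\Pi e^{\ip{\theta}{x}}\le e^{\mu^2\|x\|^2/2}.
\end{equation}

The two parts of the next lemma follow the arguments of \cite{AC} and \cite{ACD}, respectively.

\begin{lemma}\label{lem:exp}
Consider an experiment with at most $n$ pulls that outputs a vector $a$ in the unit ball. Then:
\begin{enumerate}
\item[(i)] $\E_\Pi\mathrm{TV}(P_\theta,P_0)\le(nr^2/d)^{1/4}$.
\item[(ii)] $\E_\Pi\E_\theta\ip{\theta}{a}\le r\,(nr^2/(sd))^{1/4}$.
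\end{enumerate}
\end{lemma}

\begin{proof}
(i) The divergence $\mathrm{KL}(P_0\|P_\theta)=\frac12\E_0\sum_t\ip{\theta}{a_t}^2$ has prior mean at most $nr^2/(2d)$. Apply Pinsker's inequality, Jensen's inequality and $\mathrm{TV}\le1$.

(ii) Work under the joint law. Let $m$ be the posterior mean of $\theta$, and let $n_i=\E\sum_ta_{t,i}^2$. Let $P_{i,\pm}$ be the law of the data given $\theta_i=\pm\mu$. Let $P_{i,0}$ be its law given that the block of $i$ is zero.

The last event has probability $1/2$, so $\E_{i,0}\sum_ta_{t,i}^2\le2n_i$. The other blocks have the same law under all three conditionings. Convexity of the divergence therefore gives $\mathrm{KL}(P_{i,0}\|P_{i,\pm})\le\mu^2n_i$. Hence $\mathrm{TV}(P_{i,+},P_{i,-})\le\mu\sqrt{2n_i}$.

Since $|m_i|\le\mu$ and $\sum_in_i\le n$, summing over the $sq$ coordinates in the blocks gives
\[
\E\|m\|^2=\E\ip{\theta}{m}=\sum_i\frac{\mu}{4q}\big(\E_{i,+}m_i-\E_{i,-}m_i\big)
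\le\frac{\mu^3}{\sqrt2\,q}\sqrt{sqn}\le r^2\sqrt{\frac{nr^2}{sd}} .
\]
Finally, $\E\ip{\theta}{a}=\E\ip{m}{a}\le(\E\|m\|^2)^{1/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:silence}}

If $G=M$, apply Lemma~\ref{lem:exp}(i) to all the experiments together. Otherwise put $\varepsilon=Gbr^2/d=\ell b\mu^2$. We may assume $0<\varepsilon\le1/2$.

\emph{The score.} Consider one experiment, padded with zero actions to length $b$, and let $S_t=\sum_{i\le t}a_iy_i$. For $\|a\|\le1$, $0<\alpha<1/2$ and standard normal $\eta$, a Gaussian integral gives
\[
\E e^{\alpha\|x+a\eta\|^2}\le(1-2\alpha)^{-1/2}\exp\Big(\frac{\alpha\|x\|^2}{1-2\alpha}\Big).
\]
Thus $(b+t)^{-1/2}\exp\big(\|S_t\|^2/(2(b+t))\big)$ is a supermartingale under $P_0$. With $X=\|S_b\|^2/(4b)$, we obtain $\E_0e^X\le\sqrt2$.

\emph{One agent.} The likelihood ratio against $P_0$ is
\[
\mathcal L_\theta=\exp\Big(\ip{\theta}{S_b}-\tfrac12\sum_t\ip{\theta}{a_t}^2\Big).
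\]
We have $|\mathcal L_\theta-1|\le\mathcal L_\theta-1+2|\log\mathcal L_\theta|$. For every transcript, \eqref{eq:prior} therefore gives
\[
\E_\Pi|\mathcal L_\theta-1|\le e^{2\varepsilon X/\ell}-1+4\sqrt{\varepsilon X/\ell}+\varepsilon\le7\sqrt\varepsilon\,e^{X/\ell}.
\]
The last step uses $e^{2\varepsilon x}-1\le2\varepsilon(e^x-1)$, which holds by convexity.

If $X>\ell$, then $X/\ell\le1+X-\ell=X-\log M$. So $e^{X/\ell}\le e+e^X/M$ always holds. Write $p_j(\theta)=P_\theta(A_j)$. Integrating over $A_j$ under $P_0$ yields
\begin{equation}\label{eq:rare}
\E_\Pi|p_j(\theta)-p_j(0)|\le20\sqrt\varepsilon\,\big(p_j(0)+1/M\big).
\end{equation}

\emph{All agents.} Let $x=\varepsilon^{-1/4}\ge1$. If $\sum_jp_j(0)\le x$, let $I$ be the set of all experiments. Otherwise choose $I$ with $x<\sum_{j\in I}p_j(0)\le x+1$. Let $g_I$ be the product restricted to $I$. By \eqref{eq:rare},
\[
\E_\Pi|g_I(\theta)-g_I(0)|\le\sum_{j\in I}\E_\Pi|p_j(\theta)-p_j(0)|\le20\sqrt\varepsilon\,(x+2)\le60\,\varepsilon^{1/4}.
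\]
In the first case $g=g_I$, and we are done. In the second case $0\le g\le g_I$ and $g_I(0)\le e^{-x}\le\varepsilon^{1/4}$. Hence $|g(\theta)-g(0)|\le\varepsilon^{1/4}+|g_I(\theta)-g_I(0)|$, which completes the proof. \qed

\subsection{Long gaps between rounds}

Fix a policy. Put $\Gamma=G$ in the triggered case and $\Gamma=1$ in the scheduled case.

\begin{lemma}\label{lem:gap}
Let $1\le k\le L$, and let $0\le b_0<b\le T$ be integers. Put $E=\{\tau_{k-1}\le b_0,\ \tau_k>b\}$, $p=P_0(E)$ and $N=Mb_0+\Gamma b$. Then:
\begin{enumerate}
\item[(i)] $\E_\Pi P_\theta(E)\le p+62(Nr^2/d)^{1/4}$ for every $r\le1$.
\item[(ii)] The worst-case regret is at least $cMp^3b\min\{1,\sqrt{d/N}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw all noise variables in advance. On $\{\tau_{k-1}\le b_0\}$, define the \emph{solo run} of an agent as what it would do from $\tau_{k-1}$ to $b$ if no further round occurred. Given the seed and the joint history up to $\tau_{k-1}$, the solo runs are independent experiments. The event $E$ occurs exactly when $\tau_{k-1}\le b_0$ and no solo run contains a call. On $E$, the solo runs coincide with the actual runs.

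Fix an agent $j$, and define its \emph{view} as the following experiment. Run all agents until $\min\{\tau_{k-1},b_0\}$. If $\tau_{k-1}\le b_0$, continue with the solo run of $j$. The view uses at most $Mb_0+b\le N$ pulls.

The conditional probability of $E$ given the view is an indicator determined by the view, multiplied by a function $g(\theta)$. In the triggered case, $g$ is the probability that the other solo runs are silent, and Lemma~\ref{lem:silence} applies to it for each fixed view. In the scheduled case, the view determines $E$ and we take $g=1$.

Let $A_\theta$ be any family of events of the view. First change the law of the view from $P_\theta$ to $P_0$ using Lemma~\ref{lem:exp}(i). Then change $g(\theta)$ to $g(0)$. This gives
\begin{equation}\label{eq:view}
\E_\Pi\big|P_\theta(E\cap A_\theta)-P_0(E\cap A_\theta)\big|\le62(Nr^2/d)^{1/4}.
\end{equation}
Taking $A_\theta$ to be the whole space proves (i).

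For (ii), choose $r=\min\{1,(p/496)^2\sqrt{d/N}\}$, so that the right side of \eqref{eq:view} is at most $p/8$. For $t\le b$, let $\tilde a_t$ be the action of $j$ in its view, or zero if there is none. Let $A_\theta=\{\ip{\theta}{\tilde a_t}\le0\}$. On $E\cap A_\theta$, the agent loses at least $\|\theta\|$ at step $t$. Since $A_\theta\cup A_{-\theta}$ is the whole space, symmetry and \eqref{eq:prior} give
\[
\E_\Pi\big[\|\theta\|\,P_0(E\cap A_\theta)\big]\ge pr/4 .
\]
By \eqref{eq:view}, the Bayes regret at this step is at least $pr/8$. Sum over $t\le b$ and over the agents.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

Let $H=M/G$ in the triggered case and $H=Ms$ in the scheduled case. In this proof, put
\[
\lambda=H^{2^{-L-1}}s^{-1/4},\qquad \rho=\lambda\sqrt{sdT/M},\qquad \Lambda=M\rho^2/d=\lambda^2sT .
\]

\emph{The centralized bound.} Apply Lemma~\ref{lem:exp}(ii) with $n=MT$ and $r=\frac1{16}\sqrt{sd/(MT)}$. Each pull has Bayes regret at least $r/2-r/4$. So every policy has worst-case regret at least $\sqrt{sdMT}/64$. It therefore suffices to prove the bound $cM\rho$ when $\lambda\ge\lambda_0$, for a large universal constant $\lambda_0\ge2$.

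\emph{Deadlines.} For $1\le k\le L$, set
\[
h_k=H^{2^{1-k}},\qquad t_k=\Lambda/h_k,\qquad x_k=2^{L-k},\qquad T_k=\lfloor x_kt_k\rfloor,
\]
and let $T_0=0$. Then $h_L=\lambda^4s$ and $t_L=T/\lambda^2$. For $k\ge2$, we have $t_k/t_{k-1}=h_k\ge16$.

Next, $t_1/\rho=\lambda\sqrt{sMT/d}/H\ge1$. In the triggered case this holds because $T\ge M$ and $1<H\le Ms/d$. In the scheduled case it holds because $T\ge Msd$. Since $\rho\ge1$, it follows that
\[
0<T_1<\dots<T_L\le T/\lambda^2,\qquad T_k\ge x_kt_k/2\ge x_k\rho/2 .
\]
Define $E_k=\{\tau_{k-1}\le T_{k-1},\ \tau_k>T_k\}$, $p_k=P_0(E_k)$ and $N_k=MT_{k-1}+\Gamma T_k$.

Call the index $k$ \emph{regular} unless $k=1$ and we are in the scheduled case. A regular index satisfies $\Gamma h_k\le M$. In the triggered case this is because $h_k\le H=M/G$. In the scheduled case, $s\le h_L\le h_2=\sqrt{Ms}$ implies $s\le M$, and so $h_k\le h_2\le M$. Hence, for regular $k$,
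\begin{equation}\label{eq:N}
N_k\le3x_kM\Lambda/h_k^2,\qquad\text{and so}\qquad T_k\sqrt{d/N_k}\ge\sqrt{x_k}\,\rho/4 .
\end{equation}

\emph{A good policy meets its deadlines.} For regular $k$, Lemma~\ref{lem:gap}(ii) and \eqref{eq:N} bound the worst-case regret below by $cMp_k^3\sqrt{x_k}\,\rho$.

The same bound holds for the remaining index. There $E_1$ depends only on the seed, and on $E_1$ each agent acts alone for $T_1$ steps. Condition on the seed and apply Lemma~\ref{lem:exp}(ii) with $n=T_1$ and $r=\min\{1,\frac1{16}\sqrt{sd/T_1}\}$. The regret is at least $Mp_1T_1r/4$. This is at least $cMp_1\sqrt{x_1}\,\rho$, because $sd\,t_1=\rho^2$.

Suppose now that the worst-case regret is at most $\delta M\rho$. Then $p_k\le C\delta^{1/3}x_k^{-1/6}$ for every $k$. For a small universal $\delta$, this gives $\sum_kp_k\le1/8$.

\emph{It then runs out of rounds.} Take $r=\rho/(128T)$, which is at most $1$ because $\rho\le t_1\le T$. For regular $k$, \eqref{eq:N} gives
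\[
r\sqrt{N_k/d}\le\frac{T_k}{T\sqrt{x_k}}\le\lambda^{-2}x_k^{-1/2}.
\]
For the remaining index, $P_\theta(E_1)=p_1$ for all $\theta$. If $\tau_L>T_L$, then $E_k$ occurs for the least $k$ with $\tau_k>T_k$. Lemma~\ref{lem:gap}(i) thus yields
\[
\E_\Pi P_\theta(\tau_L>T_L)\le\frac18+\frac{62}{\lambda}\sum_kx_k^{-1/4}\le\frac14,
\]
provided that $\lambda_0$ is large enough.

No round follows $\tau_L$. So $\1\{\tau_L\le T_L\}\,a_t^j$ is the output of an experiment with at most $n=MT_L+T$ pulls. Since $\lambda^4\le H/s\le M$, we have $n\le2MT/\lambda^2$, and hence $nr^2/(sd)\le2^{-13}$. By \eqref{eq:prior} and Lemma~\ref{lem:exp}(ii), each pull has Bayes regret at least
\[
\E_\Pi\E_\theta\big[\1\{\tau_L\le T_L\}(\|\theta\|-\ip{\theta}{a_t^j})\big]\ge\frac r2-\frac r4-\frac r8=\frac r8 .
\]
Every policy therefore has worst-case regret at least $\min\{\delta,2^{-10}\}M\rho$. \qed

\section{Sparse-SNE}\label{app:sparse}

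\subsection{Proof of Theorem~\ref{thm:sparse}}

Lemmas~\ref{lem:first} and~\ref{lem:second} and inequality \eqref{eq:commit} use only \eqref{eq:par} and Lemma~\ref{lem:basic}. Part (a) of that lemma is unchanged, so we verify parts (b) and (c).

\emph{Part (c).} Let $\check\theta$ be the truncated estimate. It is a nearest $s$-sparse vector to $\hat\theta$. Thus
\[
\|\check\theta-\theta^*\|^2\le2\ip{\hat\theta-\theta^*}{\check\theta-\theta^*}\le2\sqrt{2s}\,\|\hat\theta-\theta^*\|_\infty\|\check\theta-\theta^*\| .
\]
The coordinates of $\hat\theta-\theta^*$ are sub-Gaussian with proxy $3d/N$. Hence $\E\|\check\theta-\theta^*\|^2\le Cs\chi d/N=CDd/N$, and (c) follows as before.

\emph{Part (b): the target.} Let $\gamma'=\sqrt{w\chi}\max_{i,p}|\ip{u_{i,p}}{\theta^*}|$. Bound the squared maximum by the sum of squares and use $\E[1/\sigma(l)]\le\chi/w$. This gives $\E(\gamma')^2\le\chi r^2$, so $\E\gamma'\le\omega r$.

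For the negative moment, let $A^2=w\max_l(\theta^*_l)^2/\sigma(l)$. Fix $x\ge1$ and put $k_l=\lfloor wx(\theta^*_l)^2/r^2\rfloor$. By sparsity, $\sum_lk_l\ge wx-s\ge w(x-1)$. The event $A^2<r^2/x$ requires $\sigma(l)>k_l$ for every $l$.

Within each block, reveal the ranks in order of decreasing $k_l$. If the earlier requirements hold, all ranks used so far exceed the current $k_l$. So the next requirement has conditional probability at most $(1-k_l/w)_+$. Consequently,
\[
\Pr(A^2<r^2/x)\le\exp\Big(-\sum_lk_l/w\Big)\le e^{1-x},
\]
and $\E[r/A]\le C$.

Now condition on the ranks, and let $l\in B_i$ attain the maximum that defines $A$. Then $\sqrt{w\chi}\ip{u_{i,p}}{\theta^*}$ equals $\pm A\zeta_{l,p}$ plus an independent term, and the two values of $p$ are independent. Therefore $\Pr(\gamma'\le xA\mid\sigma)\le x^2$ for all $x>0$. It follows that $\E[r/\gamma']\le2\,\E[r/A]\le C$.

\emph{Part (b): the weight.} Apply \eqref{eq:or} to each of the $2J$ probes, with $m=\lfloor M/J\rfloor\ge M/(2J)$. Let $\Delta$ be the largest of the $4J$ deviations $|W^\pm-z|$. Lemma~\ref{lem:max} gives $\Pr(\Delta>x)\le40J^2e^{-zx/4}$. Since $J\le d$, the variable $Z=\sqrt\ell\,\Delta/\chi$ has bounded fourth moment. Thus $\max_j\hat r^j$ is a reading of $\gamma'$ with weight
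\[
\kappa=\frac{d\ell}{w\chi^3}\ge\frac{J\ell}{2\chi^3}\ge\frac{G}{4\chi^3}=\frac MH .
\]

\emph{The regret.} We conclude that $R(T)\le CM\rho=C\lambda\sqrt{\chi\,sdMT}$. For Sparse-SNE, the inequality $2^{-L-1}\le1/4$ gives
\[
\lambda\le\sqrt{2\chi}\,\max\big\{1,\ (M/G)^{2^{-L-1}}s^{-1/4}\big\}.
\]
For the scheduled variant, it gives $\lambda\le\max\{1,(Ms)^{2^{-L-1}}s^{-1/4}\}$. These are the two claimed bounds. \qed

\end{document}
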